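# How Well Calibrated Is a Band for Two Populations of Persistence Diagrams? Second-Order Coverage Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagchi et al. (2026) compare two populations of persistence diagrams using a Gaussian multiplier band for $\ell$ local contrasts. With $N$ diagrams, their coverage bound has order $N^{-1/6}$, up to logarithms. Recent central limit theorems reach $N^{-1/2}$. Faster rates have relied on Edgeworth expansions and smooth data. We show that the unchanged band has coverage error $O(\varepsilon^2)$, up to a power of $\log(2\ell N)$ and the rounding of the bootstrap rank. Here $\varepsilon$ measures the influence of one diagram on a pair of coordinates. The laws may be discrete and the covariance singular, provided the number of bootstrap draws lies in a stated range. Under the original hypotheses, this range extends to nearly $N$, and $\varepsilon^2=O(N^{-1/2})$. The rate improves to $\varepsilon^2=O(N^{-1})$ for every fixed pair of populations and landmark family, and for growing families whose correlations stay away from $\pm1$. With a uniform background point, the rate is $1/(Nr^2)$ for any number of interior landmarks of radius at least $r$. Examples attain the order $\varepsilon^2$ throughout its range and show that the limit on the number of draws is needed.

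## 1 Introduction

Groups of images, networks or molecules can be compared through their persistence diagrams. Bagchi et al. (2026) locate the differences by estimating $\ell$ local mean contrasts from $N$ diagrams. They calibrate simultaneous intervals with $B$ Gaussian multiplier draws. Their Theorem 1 bounds the coverage error by

$$
C\Bigl(\frac{\log^7(2\ell N)}{N}\Bigr)^{1/6}+\frac1{B+1}. \tag{1}
$$

The exponent $1/6$ comes from Chernozhukov et al. (2017). For unrestricted covariance, Gaussian approximation was improved to exponent $1/4$ by Chernozhukov et al. (2022) and to $1/3$ by Gao and Zhang (2026). Chernozhukov et al. (2026) and Lopes and Masini (2026) reached the optimal exponent $1/2$. The latter also obtain this exponent for the multiplier bootstrap, under a moment condition on sums and differences of two coordinates.

Rates near $1/N$ are known through Edgeworth expansions. Koike (2026) assumes Stein kernels and a lower bound on the covariance eigenvalues. Das (2026) develops expansions for self-normalized maxima, including two-sided ones. This route is poorly suited to diagrams. Overlapping neighborhoods make the covariance nearly singular. A population of finite graphs has a purely atomic law, so its nonconstant responses have no Stein kernel and fail Cramér's condition.

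**This paper.** We analyze the band of Bagchi et al. without modifying it.

(i) *Second-order coverage for arbitrary laws* (Theorem 1, Corollary 1): the first term of (1) is replaced by $\varepsilon^2$ times a logarithmic factor. A bounded version of the pairwise condition of Lopes and Masini gives $\varepsilon^2=O(1/N)$, even for lattice responses.

(ii) *Arbitrarily dense families* (Corollary 2): with a uniform background point, the bound depends on the smallest radius and not on $\ell$.

(iii) *Matching examples* (Proposition 1): every order between $1/N$ and $N^{-1/2}$ occurs. For discrete responses, using far more than $N$ draws can worsen calibration.

Several ideas in the proof are borrowed. Cancellation by parity in two-sided intervals is classical (Hall, 1992). So are the binomial description of finitely many draws (Hall, 1986) and the use of randomization against lattice effects (Lahiri, 1993). We replace explicit expansions by polynomial approximation and Markov's inequality, as Chen et al. (2024) do for random matrices. We also use the identity of Bergström (1951), the exponential shifts of Miller et al. (2013), and Bernoulli thinning, which appears in Gao and Zhang (2026) and Chernozhukov et al. (2026). Our estimates on faces of polyhedra build on Nazarov (2003), Fang et al. (2023) and Lopes and Masini (2026).

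## 2 Local contrasts

**Responses.** A diagram is a multiset of at most $n$ points in the frame $\{0\le x_1<x_2\le L\}$. Landmark $k\le\ell$ has a center $p_k$, a radius $0<r_k\le(p_{k2}-p_{k1})/2$ and a weight $w_k>0$. Under this radius cap, the response and contrast of Bagchi et al. are

$$
\Phi_k(D)=\sum_{x\in D}w_k\bigl(r_k-\|x-p_k\|_\infty\bigr)_+,\qquad
\delta_k=\mathbb E_P\Phi_k-\mathbb E_Q\Phi_k .
$$

**Sampling.** We observe independent diagrams $X_1,\dots,X_m\sim P$ and $Y_1,\dots,Y_{m'}\sim Q$. Put

$$
N=m+m',\qquad N_{\rm eff}=mm'/N,\qquad \Lambda=\log(2\ell N).
$$

Let $\hat\delta_k$ be the difference of sample means, and let $\omega_k^2=N_{\rm eff}\operatorname{Var}\hat\delta_k$.

**Assumption 1 (Fixed family).** The landmarks and the normalizing factors $\hat\omega_k>0$ are deterministic, or depend only on an independent pilot on which we condition.

Define $S_k=\sqrt{N_{\rm eff}}(\hat\delta_k-\delta_k)/\hat\omega_k$. Then $S=\sum_{i\le N}\xi_i$, where

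$$
\xi_{ik}=\frac{\sqrt{N_{\rm eff}}}{m\hat\omega_k}\{\Phi_k(X_i)-\mathbb E_P\Phi_k\},\qquad
\xi_{m+i,k}=-\frac{\sqrt{N_{\rm eff}}}{m'\hat\omega_k}\{\Phi_k(Y_i)-\mathbb E_Q\Phi_k\}.
$$

## 3 Inference

Fix $0<\alpha<1$. One bootstrap draw is $S^*=\sum_ie_i(\xi_i-\bar\xi_{(i)})$. The $e_i$ are independent standard normals, and $\bar\xi_{(i)}$ is the average over the group containing $i$. Let $j_B=\lceil B(1-\alpha)\rceil$, and let $\hat c_\alpha$ be the $j_B$th smallest of $B$ draws of $\max_k|S_k^*|$. The band consists of the intervals

$$
\mathcal C_k=\bigl[\hat\delta_k\pm\hat c_\alpha\hat\omega_k/\sqrt{N_{\rm eff}}\bigr].
$$

We study

$$
\mathrm{Err}=\Bigl|\mathbb P\{\delta_k\in\mathcal C_k\ \forall k\}-\frac{j_B}{B+1}\Bigr| .
$$

The ratio $j_B/(B+1)$ is within $1/(B+1)$ of $1-\alpha$, which accounts for the second term of (1). It equals $1-\alpha$ when $\alpha(B+1)$ is an integer.

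## 4 Theory

Put $\sigma^2=\max_k\operatorname{Var}S_k$, $b_k=\max_i\operatorname{ess\,sup}|\xi_{ik}|$ and $b=\max_kb_k/\sigma$. Call a number $\varepsilon\ge N_{\rm eff}^{-1/2}$ *admissible* if, almost surely,

$$
|\xi_{ij}\pm\xi_{ik}|\le\varepsilon\operatorname{sd}(S_j\pm S_k)+\varepsilon^2\sigma\qquad\text{for all }i,j,k. \tag{2}
$$

Responses are bounded, so admissible values exist whenever $\sigma>0$.

**Theorem 1 (Second-order coverage).** *There are an absolute constant $C_0$ and a constant $C_\alpha$, depending only on $\alpha$, with the following property. Suppose Assumption 1 holds, $\sigma>0$, $\varepsilon$ is admissible and $B\ge\log^2N$.*

*(a) If $B\le b^{-2}\Lambda^{-C_0}$, then*

$$
\mathrm{Err}\le C_\alpha\Lambda^{C_0}\varepsilon^2 .
$$

*(b) The same bound holds with no upper limit on $B$ if*

$$
|\mathbb Ee^{i\theta S_k}|\le e^{-1/\varepsilon^2}\qquad\text{for all }k\text{ and }|\theta|\ge1/b_k. \tag{3}
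$$

*(c) In all cases, $\mathrm{Err}\le C_\alpha\Lambda^{C_0}(\varepsilon^2+b)$.*

Appendix A.1 contains the proof. Part (a) imposes no smoothness, eigenvalue, minimum-variance or allocation condition. Condition (3) involves only one-dimensional marginals. We next express the result in the parameters of (1).

**Corollary 1 (Rates).** *Suppose Assumption 1 holds, $\Phi_k\le B_\nu$ and $\omega_k\ge\sigma_{\min}>0$ for all $k$. Put $R=B_\nu/\sigma_{\min}$. Let $\kappa\ge1$ be the least number such that, almost surely,*

$$
\sqrt{N_{\rm eff}}\,|\xi_{ij}\pm\xi_{ik}|\le\kappa\operatorname{sd}(S_j\pm S_k)\qquad\text{for all }i,j,k.
$$

*If $\log^2N\le B\le N_{\rm eff}/(R^2\Lambda^{C_0})$, then*

$$
\mathrm{Err}\le C_\alpha\Lambda^{C_0}\min\Bigl\{\frac{\kappa^2}{N_{\rm eff}},\frac{2R}{\sqrt{N_{\rm eff}}}\Bigr\}.
$$

*If distinct coordinates of $S$ have absolute correlation at most $\varrho<1$, then $\kappa^2\le2R^2/(1-\varrho)$. If the laws, landmarks and normalizing factors are fixed and $m/N$ stays away from $0$ and $1$, then $\kappa$ is bounded.*

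Thus every fixed problem covered by (1) has $\mathrm{Err}$ at most $1/N$, up to logarithms, for this range of $B$. The next result allows correlations arbitrarily close to one.

**Assumption 2 (Background point).** Each of $P$ and $Q$ has a mixture component of weight at least $q_0>0$ under which the diagram consists of a uniform point in the frame and an independent remainder.

**Corollary 2 (Dense families).** *Suppose Assumptions 1 and 2 hold, every open landmark square lies in the frame, and $r_k\ge r_0$ for all $k$. For every $\ell$ and every $B\ge\log^2N$,*

$$
\mathrm{Err}\le C'_\alpha\,\frac{n^2L^2\log^{C_0}N}{q_0r_0^2N_{\rm eff}},
$$

*where $C'_\alpha$ depends only on $\alpha$.*

The corollaries are proved in Appendices A.2 and A.3. The last result shows what cannot be improved.

**Proposition 1 (Sharpness).** *Fix $\alpha$ and let $m=m'$. The following examples have $R\le20$.*

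*(a) There are $c,K>0$ such that, for all large $m$ and every $h\in[K/m,m^{-1/2}]$, some problem with $\ell=2$ has $\varepsilon=\sqrt h$ admissible and $\mathrm{Err}\ge ch$ for all $B\ge\log^2N$.*

*(b) There is a fixed problem with $\ell=1$ for which $\limsup\sqrt N\,\mathrm{Err}>0$ whenever $B/N\to\infty$.*

See Appendix A.4 for both constructions.

## 5 Discussion

Two effects can prevent coverage error of order $1/N$. Two coordinates may differ only through a rare feature, which (2) measures. A single response may be lattice valued, an effect removed by the Monte Carlo randomness of the critical value when $B$ is moderate. Singular covariance is not itself an obstacle.

The improvement concerns the power of $N$. We have not computed $C_0$, and the proof makes it large. The bounds therefore give no numerical guarantee for small samples, and they do not improve the logarithmic factor of Chernozhukov et al. (2026). Normalizing factors estimated from the inference sample are not covered.

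## AI Use Statement

This paper was written by Claude (Anthropic). Its proofs have not been refereed or formally verified.

## A Proofs of the main results

### A.1 Second-order coverage: proof of Theorem 1

We first obtain error $\varepsilon^2$ for smooth functions of the maximum (Steps 1–4). We then pass to coverage probabilities (Steps 5–7). The Gaussian derivative bound used throughout is Proposition B.1, whose proof is independent of this appendix.

**Conventions.** Rescale so that $\sigma=1$. We may assume that $\Lambda^{C_0}\varepsilon^2\le1$ and that $N$ exceeds a constant depending on $\alpha$.

Write $x\lesssim y$ or $x=\tilde O(y)$ for $|x|\le\Lambda^Cy$. Write $x\ll y$ for $x\le\Lambda^{-C}y$ with $C$ sufficiently large. In each lemma, the new exponents depend only on the exponents in its hypotheses. We choose $C_0$ last, so $\varepsilon\ll1$ and every factor $\Lambda^C$ is at most $N$. Errors of size $O(N^{-5})$ are *negligible*. An event is *overwhelming* if its probability is at least $1-e^{-\Lambda^3}$.

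Append the negative of each coordinate. The resulting *signed* vectors are indexed by a set $\mathcal J$ of size $2\ell$. Put $M(x)=\max_jx_j$, $T=M(S)$, $\Gamma=\operatorname{Cov}S$ and

$$
d(j,k)=\operatorname{sd}(S_j-S_k)+\varepsilon1\{j\ne k\}\le3 .
$$

The *basic forms* on $\mathbb R^{\mathcal J}$ are $x_j$ and $(x_j-x_k)/d(j,k)$ for $j\ne k$. Let $\|x\|_*$ be their largest absolute value. By (2), $\|\xi_i\|_*\le2\varepsilon$. Each basic form of $S$ has variance at most one.

For covariances of signed vectors, let $\|\Gamma_1-\Gamma_2\|_*$ be the largest difference between the two variances of a basic form. Call $\Gamma_1$ *close* if $\|\Gamma_1-\Gamma\|_*\le1/4$. In that case

$$
\operatorname{Var}_{\Gamma_1}(x_j-x_k)\ge d(j,k)^2/4\qquad\text{whenever }d(j,k)\ge4\varepsilon. \tag{4}
$$

Markov's inequality states that $\max|\mathsf p'|\le2k^2\max|\mathsf p|/l$ for a polynomial $\mathsf p$ of degree $k$ on an interval of length $l$.

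Given $k\lesssim1$ and $10\le1/w\lesssim1$, there is a *reproducing kernel* $\omega$ supported on $[1-w,1+w]$. It satisfies $\|\omega\|_{C^3}\lesssim1$ and $\int\mathsf p\,\omega=\mathsf p(1)$ whenever $\deg\mathsf p\le k$. To construct it, rescale $(1-y^2)^4\sum_{i\le k}\mathsf p_i(0)\mathsf p_i(y)$, where the $\mathsf p_i$ are orthonormal for the weight $(1-y^2)^4$ on $[-1,1]$. Markov's inequality bounds these polynomials and their derivatives by powers of $k$.

#### *1. Noise adapted to the metric.*

**Lemma A.1.** *There are a nonnegative matrix $\mathsf X$, with $\tilde O(1)$ nonzero entries per row and no zero column, and a linear map $\beta$ such that, for all $v\in\mathbb R^{\mathcal J}$ and all $z$,*

$$
\mathsf X\beta(v)=v,\qquad\|\beta(v)\|_\infty\lesssim\|v\|_*,\qquad\|\mathsf Xz\|_*\lesssim\|z\|_\infty .
$$

*Proof.* Fix $s>0$ and take independent standard exponentials $E_c$, $c\in\mathcal J$. Define scores $y_c(j)=E_c-d(j,c)/s$ and weights $(1+y_c(j)-\max_{c'}y_{c'}(j))_+$.

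Condition on the $(r+1)$th largest score at $j$ and on the indices of the larger scores. By memorylessness, more than $r$ weights are positive with probability at most $(1-1/e)^r$. Hence some realization has $\max_cE_c\le C\Lambda$ and at most $C\Lambda$ positive weights at every $j$.

These weights are $2/s$-Lipschitz and sum to at least one. Divide by their sum to obtain functions $\chi_c^s$. Since $y_j(j)\ge0$,

$$
\chi_c^s(j)>0\ \Rightarrow\ d(j,c)\le C\Lambda s,\qquad
\sum_c|\chi^s_c(j)-\chi^s_c(k)|\le C\Lambda\,d(j,k)/s .
$$

Take $s_i=2^{-i}$ up to the first $I$ with $C\Lambda s_I<\varepsilon$. Then $I\lesssim1$ and $\chi_c^{s_I}=1_{\{c\}}$. Telescoping gives

$$
v=\sum_cv_c\chi_c^{1}+\sum_{i=1}^I\sum_{c,c'}\frac{v_c-v_{c'}}{s_i}\,s_i\chi_c^{s_i}\chi_{c'}^{s_{i-1}} .
$$

Use the nonzero functions $\chi_c^1$ and $s_i\chi_c^{s_i}\chi_{c'}^{s_{i-1}}$ as columns. The support property bounds the coefficients, and the Lipschitz property bounds $\|\mathsf Xz\|_*$. ∎

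Let $W=\mathsf XZ$ with $Z$ standard normal. With $j(x)$ the first maximizing index, define

$$
D_\eta(x)=\mathbb EM(x+\eta W)-M(x),\qquad
\Omega_\eta(x)=\max_k\{x_k-M(x)+\eta\,d(k,j(x))\}.
$$

The function $\eta\mapsto D_\eta(x)$ is nonnegative, convex and zero at zero. Also $D_\eta\lesssim\eta$. We can choose $2\le H\lesssim1$ so that $\|W\|_*\le H/2$ is overwhelming and

$$
\Omega_{\eta/H}\le D_\eta\le\Omega_{H\eta}+\eta^2\qquad(\eta\ge\varepsilon). \tag{5}
$$

To see this, put $j=j(x)$. Then $0\le M(x+\eta W)-x_j-\eta W_j\le\Omega_{\eta\|W\|_*}(x)$, and $\Omega_\eta$ is $3$-Lipschitz in $\eta$. This gives the upper bound. For the lower bound, $D_\eta(x)\ge x_k-x_j+\eta\,\mathbb E(W_k-W_j)_+$. Applying Lemma A.1 to $v=d(j,\cdot)$ and using the sparsity of the rows gives $d(j,k)\lesssim\operatorname{sd}(W_k-W_j)$.

#### *2. Polynomial approximation.*

Consider vectors $\mathbf S=(S^0,\dots,S^q)$ with $\tilde O(1)$ signed blocks. Extend $\|\cdot\|_*$ by maximizing over blocks. For $\varepsilon\le\tau\le1$, call $\mathbf S$ *$\tau$-regular* if three conditions hold:

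- It is the sum of two independent samples of i.i.d. centered summands, with sizes in $[\tau^{-2},N]$.
- Each block has close covariance.
- Each summand satisfies, for all integers $r\ge1$,

$$
\mathbb E\|\xi\|_*^r\le(r\tau)^r,\qquad
\mathbb E\bigl[\|\xi\|_*^r\xi\xi^\top\bigr]\preceq(r\tau)^r\,\mathbb E\xi\xi^\top. \tag{6}
$$

A Gaussian summand with the same covariance satisfies (6) with $\tilde O(\tau)$ in place of $\tau$. This follows from Gaussian maximal bounds, Cauchy–Schwarz and $\mathbb EY^4\le3(\mathbb EY^2)^2$ for Gaussian $Y$. The same argument, conditional on $\xi_i$, applies to $(\xi_i,e_i^1\xi_i,\dots,e_i^q\xi_i)$. Thus $S$, together with $\tilde O(1)$ draws of $S^\circ=\sum_ie_i\xi_i$, is $\tilde O(\varepsilon)$-regular.

For $|h|\ge1$, form $\mathbf S_h$ by retaining each summand independently with probability $h^{-2}$ and multiplying it by $h$. This preserves covariances and replaces $\tau$ by $|h|\tau$.

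A *smoothed box* at scale $\eta$ is a product of $\tilde O(1)$ factors $\mathbb P\{M(x^i+\eta'W)\le t\}$. Each factor has its own block $i$, threshold $t$ and scale $\eta'\ge\eta$. A function is *$\eta$-tame* if it is an integral of such boxes against a signed measure of total variation $e^{\tilde O(1)}$. A product of $\tilde O(1)$ tame functions is tame.

**Lemma A.2.** *Let $f$ be $\eta$-tame with $\eta\le1$, and let $\mathbf S$ be $\tau$-regular.*

*(a) If $h_0\tau\ll\eta$, there is a polynomial $\mathsf p$ of degree $\tilde O(1)$ such that $|\mathbb Ef(\mathbf S_h)-\mathsf p(h)|\le N^{-10}$ for $1\le|h|\le h_0$. The value $\mathsf p(0)$ depends on $\mathbf S$ only through the sample sizes and summand covariances.*

*(b) Suppose $\tau\ll\eta$ and block $0$ of each summand is uncorrelated with its other blocks. For $|s-1|\ll1$, $\mathbb Ef(sS^0,S^1,\dots,S^q)$ is within $N^{-10}$ of a polynomial in $s$ of degree $\tilde O(1)$.*

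*Proof.* It suffices to treat one smoothed box with error $e^{-E}$, for any given $E\lesssim1$.

Give each factor its own copy of $Z$. Let $\partial_c$ differentiate with respect to a shift of the $c$th noise coordinate. By Lemma A.1, differentiation of $f$ in a direction $v$ has the form $\partial_v=\sum_c\beta_c\partial_c$, with $|\beta_c|\lesssim\|v\|_*/\eta$.

Write $\Delta_A=\sum_{i,j}A_{ij}\partial_{x_i}\partial_{x_j}$. For $\mathbf G=\Sigma^{1/2}Z'$, the expectation $\mathbb Ef(x+\mathbf G)$ is the Gaussian measure of a polyhedron in $Z'$ and the noise. Apply Proposition B.1 with the noise coordinates marked. If $k+r\lesssim1$ and $-\Sigma\preceq A_{\mathbf c,i}\preceq\Sigma$, we obtain

$$
\sum_{\mathbf c=(c_1,\dots,c_k)}\bigl|\partial_{\mathbf c}\Delta_{A_{\mathbf c,1}}\cdots\Delta_{A_{\mathbf c,r}}\mathbb Ef(x+\mathbf G)\bigr|\le\Lambda^{C(k+r)}. \tag{7}
$$

Let $Y$ be a sum of $\tilde O(1)$ summands or Gaussian counterparts. Taking $r=0$ and $\Sigma=0$ in (7), and using (6), gives

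$$
\mathbb E\sup_x|\partial_Y^if(x)|\le\vartheta^i\quad(i\lesssim1),\qquad\vartheta=\Lambda^C\tau/\eta\le1/8. \tag{8}
$$

*Reduction to few summands.* Consider the first sample, with size $n_1$, summand $\xi$ and summand covariance $\Sigma_1$. Let $\gamma\sim\mathcal N(0,\Sigma_1)$. Define $\mathsf P_hf=\mathbb Ef(\cdot+h\xi)$ and $\mathsf G_hf=\mathbb Ef(\cdot+h\gamma)$, omitting the subscript when $h=1$. These operators commute. Bergström's algebraic identity is

$$
\mathsf P^{n_1}=\sum_{i<k}\binom{n_1}i(\mathsf P-\mathsf G)^i\mathsf G^{n_1-i}
+\sum_{l=0}^{n_1-k}\binom{l+k-1}{k-1}\mathsf P^{n_1-k-l}(\mathsf P-\mathsf G)^k\mathsf G^l. \tag{9}
$$

Take $k\lesssim1$ and expand $(\mathsf P_h-\mathsf G_h)^k\mathsf G^lf$ in $h$ through order $K-1$, where $K=k\lceil\Lambda\rceil$. By (8), the remainder at $h=1$ is at most $2^k\vartheta^K\le(4N)^{-k}$.

The coefficient of $h^j$ in $\mathsf P_h-\mathsf G_h$ is $(\mathbb E\partial_\xi^j-\mathbb E\partial_\gamma^j)/j!$. It vanishes for $j\le2$. For $j\ge3$, convert $j-2$ derivatives to noise derivatives:

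$$
\mathbb E\partial_\xi^j=\sum_{c_1,\dots,c_{j-2}}\partial_{\mathbf c}\Delta_{A_{\mathbf c}},\qquad
A_{\mathbf c}=\mathbb E[\beta_{c_1}\cdots\beta_{c_{j-2}}\xi\xi^\top].
$$

By (6), $\pm A_{\mathbf c}\preceq(\Lambda^C\tau/\eta)^{j-2}\Sigma_1$, and likewise for $\gamma$.

For $l\ge1$, apply (7) with $\Sigma=l\Sigma_1$. The coefficient of $h^i$ in the full product vanishes for $i<3k$. Otherwise it is at most

$$
2^i\Lambda^{Ci}(\Lambda^C\tau/\eta)^{i-2k}l^{-k}\le\vartheta^{i-2k}l^{-k}.
$$

Here we used $i\le3(i-2k)$ and enlarged the exponent in $\vartheta$. For $l=0$, (8) bounds the coefficient by $2^k\vartheta^i$. In both cases,

$$
\|(\mathsf P-\mathsf G)^k\mathsf G^lf\|_\infty\le3\cdot4^{-k}(l+1)^{-k}.
$$

Since $\binom{l+k-1}{k-1}\le(l+1)^{k-1}$, the second sum in (9) contributes at most $3N4^{-k}$.

The first sum is a combination of $\mathsf P^i\mathsf G^{n_1-i}$, $i<k$, with total absolute weight at most $(2N)^k$. Use $k_1=\lceil E+2\Lambda\rceil$ for the first sample and $k_2=\lceil3k_1\Lambda\rceil$ for the second. Within $e^{-E}/2$, this writes $\mathbb Ef(\mathbf S)$ as a combination of terms $\mathbb Ef(\mathbf G+Y)$. Here $Y$ contains $\tilde O(1)$ summands, and $\mathbf G$ is an independent Gaussian replacing the others. The weights total $e^{\tilde O(1)}$ in absolute value and do not depend on the summand laws.

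*Part (a).* Apply this reduction to $\mathbf S_h$. The weights and $\mathbf G$ do not depend on $h$, and each remaining summand acts as $1+h^{-2}(\mathsf P_h-1)$. Expanding gives terms $h^{-2r}\Xi(h)$, where $\Xi$ contains $r$ factors of the form $\mathsf P_h-1$.

The summands are centered, so $\Xi$ vanishes to order $2r$ at zero. Its Taylor polynomial is therefore divisible by $h^{2r}$, and the coefficient of $h^{2r}$ involves only covariances. By (8), the remainder of order $K'$ is at most $2^r(\vartheta h_0)^{K'}\le2^re^{-K'}$. A large $K'\lesssim1$ offsets all the weights.

*Part (b).* The block $G^0$ is independent of the other blocks of $\mathbf G$. Replace $G^0+Y^0$ by $\sqrt y\,G^0+sY^0$. By the heat equation, (6) and (7), all derivatives of order $K'\lesssim1$ in $(y,s)$ are at most $\Lambda^{CK'}$ for $y\ge1/2$. The Taylor polynomial at $(1,1)$ has error at most $e^{-K'}$ on a neighborhood of radius $\Lambda^{-C'}$. Set $y=s^2$ and take $K'$ large. ∎

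#### *3. Near ties for the maximum.*

**Lemma A.3.** *Let $S$ be any $\tau$-regular vector with one block.*

*(a) If $\eta\ge\tau$, then $\mathbb ED_\eta(S)\lesssim\eta^2$.*

*(b) If $\tau\ll\eta\le\min(\rho,1)$ and $\Lambda^{-1}\le t\le\Lambda$, then*

$$
\mathbb E\bigl[(\eta^2+D_\eta(S))1\{|M(S)-t|\le\rho\}\bigr]\lesssim\eta^2\rho .
$$

*Proof.* (a) By (5), it suffices to bound $\mathbb E\Omega_\eta(S)$. Let $S''$ contain $\lceil64\eta^2n_i\rceil$ fresh summands from sample $i$, for $i=1,2$.

Fix $j,k$ with $d=d(j,k)\ge4\varepsilon$, and put $Y=S_k''-S_j''$. By (4) and (6),

$$
\mathbb EY^2\ge16\eta^2d^2,\qquad
\mathbb EY^4\le3(\mathbb EY^2)^2+4\tau^2d^2\,\mathbb EY^2\le4(\mathbb EY^2)^2 .
$$

Hölder's inequality gives $\mathbb EY_+\ge\eta d$. With $j=j(S)$, we get

$$
\mathbb E[M(S+S'')\mid S]-M(S)\ge\mathbb E[(S_k-S_j+Y)_+\mid S]\ge S_k-S_j+\eta d .
$$

The left side is nonnegative, and pairs with $d<4\varepsilon$ contribute at most $4\eta^2$ to $\Omega_\eta$. Hence

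$$
\mathbb E\Omega_\eta(S)\le\mathbb EM(S+S'')-\mathbb EM(S)+4\eta^2.
$$

The mean of an enlarged sample is a conditional expectation of the original sample mean. Since $M$ is a norm on signed vectors, Jensen's inequality gives $\mathbb EM(S+S'')\le(1+C\eta^2)\mathbb EM(S)$. Finally, $\mathbb EM(S)\lesssim1$ by Bernstein's inequality.

(b) By (a), we may assume $H\rho\le t/4$. Put

$$
f(x)=\{\eta^2+D_{2\eta}(x)-D_\eta(x)\}\,\mathbb P\{|M(x+\eta W)-t|\le H\rho\}.
$$

Convexity gives $D_{2\eta}-D_\eta\ge D_\eta$, so $2f$ dominates the integrand in (b). Moreover,

$$
D_{2\eta}(x)-D_\eta(x)=\int\bigl[\mathbb P\{M(x+\eta W)\le y\}-\mathbb P\{M(x+2\eta W)\le y\}\bigr]dy .
$$

The last factor of $f$ is at most $e^{-\Lambda^3}$ unless $|M(x)-t|\le2H\rho$. Restricting the integral to $|y|\le N$ therefore changes $f$ negligibly, uniformly in $x$, and makes it tame.

Lemma A.2(b) and a reproducing kernel give $\mathbb Ef(S)\lesssim\int_{1/2}^{3/2}\mathbb Ef(sS)\,ds$, up to negligible error. In this range, $D_{2\eta}(sx)=sD_{2\eta/s}(x)\le2D_{4\eta}(x)$. The set of $s$ with $|sM(S)-t|\le2H\rho$ has length $\tilde O(\rho)$. Part (a) completes the proof. ∎

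#### *4. Smooth functions of two maxima.*

Let $G,G'$ be independent $\mathcal N(0,\Gamma)$ vectors.

**Lemma A.4.** *If $\|\psi\|_{C^2(\mathbb R^2)}\lesssim1$, then*

$$
\mathbb E\psi(T,M(S^\circ))-\mathbb E\psi(M(G),M(G'))\lesssim\varepsilon^2 .
$$

*Proof.* At negligible cost, cut off $\psi$ to have support in $[-N,N]^2$. With $W'$ an independent copy of $W$, put

$$
f_\eta(x,x')=\mathbb E\psi\bigl(M(x+\eta W),M(x'+\eta W')\bigr).
$$

This function is $\eta$-tame, because $\psi$ is an integral of quadrant indicators against $\partial_1\partial_2\psi$.

The variable $M(x+\eta W)-M(x)$ is the centered variable $\eta W_{j(x)}$ plus a nonnegative term of mean $D_\eta(x)$. Remove the latter by the Lipschitz bound and apply Taylor's theorem to the former. This gives

$$
f_\eta(x,x')-\psi(M(x),M(x'))\lesssim\eta^2+D_\eta(x)+D_\eta(x'). \tag{10}
$$

Let $\mathbf S$ be either $(S,S^\circ)$ or its version with Gaussian summands, which has the law of $(G,G')$. Both are $\tau$-regular with $\tau\lesssim\varepsilon$. Choose a dyadic $\eta_0$ with $\tau\ll\eta_0\lesssim\varepsilon$, and write

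$$
f_{\eta_0}=f_1+\sum_{\eta_0\le\eta<1}(f_\eta-f_{2\eta}),
$$

where the sum is over dyadic $\eta$.

Consider the term at scale $\eta$, counting $f_1$ as the term at scale one. Apply Lemma A.2(a) with $h_0=\Lambda^{-C}\eta/\tau$, and write the even part of the polynomial as $\mathsf q(h^2)$. By (10) and Lemma A.3(a), applied to the blocks of $\mathbf S_h$, we have $\mathsf q\lesssim\eta^2$ on $[1,h_0^2]$.

Our choice of $\eta_0$ ensures $h_0\ge2\deg\mathsf q$. Markov's inequality on $[0,h_0^2]$ then shows that the maximum of $|\mathsf q|$ there is at most twice its maximum on $[1,h_0^2]$. A second application gives

$$
\mathsf q(1)-\mathsf q(0)\lesssim\eta^2/h_0^2\lesssim\varepsilon^2 .
$$

The value $\mathsf q(0)$ is the same for both choices of $\mathbf S$. Summing over scales, the two values of $\mathbb E\{f_{\eta_0}(\mathbf S)+f_{\eta_0}(-\mathbf S)\}/2$ differ by $\tilde O(\varepsilon^2)$. Since $M(-x)=M(x)$ for signed vectors, (10) and Lemma A.3(a) finish the proof. ∎

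#### *5. Gaussian quantiles.*

Put $a=\min(\alpha,1-\alpha)/5$. For a close $\Gamma_1$, let $G_1\sim\mathcal N(0,\Gamma_1)$ and let $F_1$ be the distribution function of $M(G_1)$. It is continuous and strictly increasing on $[0,\infty)$. Write $F$ when $\Gamma_1=\Gamma$, and put $t_u=F^{-1}(u)$.

Proposition B.1 and the heat equation give $|\partial_y^rF_1(t/\sqrt y)|\le(r\Lambda)^{Cr}$ for $y\ge1/2$. Thus $F_1',F_1''\lesssim1$ on $[a/2,\infty)$. Also, for $|s-1|\ll1$, $F_1(t/s)$ is within $N^{-10}$ of a polynomial of degree $\tilde O(1)$. A reproducing kernel gives

$$
F_1(t)=\mathbb E\Psi(M(G_1)/t)+O(N^{-5}),\qquad
\Psi(y)=\int1\{sy\le1\}\,\omega(s)\,ds. \tag{11}
$$

Suppose $\Gamma_1,\Gamma_2$ are close and $\|\Gamma_1-\Gamma_2\|_*\le\vartheta$, where $\varepsilon^2\le\vartheta\le1$. We claim that, for $t,t'\ge a/2$,

$$
(F_1-F_2)(t)\lesssim\vartheta,\qquad
(F_1-F_2)(t)-(F_1-F_2)(t')\lesssim\vartheta|t-t'|+N^{-5}. \tag{12}
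$$

The Sudakov–Fernique inequality orders the expected maxima of Gaussian vectors with equal mean vectors and ordered increment variances (Chatterjee, 2005). By (4), the variances and increment variances of $G_2$ are dominated by those of $G_3=\sqrt{1+4\vartheta}\,G_1+4\vartheta Z$, with $Z$ independent and standard normal. Adjoining a constant coordinate gives

$$
\mathbb E\max\{t,M(G_2)\}\le\mathbb E\max\{t,M(G_3)\}\qquad\text{for all }t.
$$

Hence $\mathbb E\phi(M(G_2))\le\mathbb E\phi(M(G_1))+\tilde O(\vartheta)$ for every convex $\phi$ on $[0,\infty)$ with $0\le\phi'(t)\le2+2t$. The roles of $G_1$ and $G_2$ can be exchanged. Any $\psi$ with $\|\psi\|_{C^2}\le1$ is the difference of two such functions, namely $\psi+t+t^2/2$ and $t+t^2/2$. Applying this to $\Psi(\cdot/t)$ and its derivative in $t$ proves (12).

We have $F(t)\le t$ and $t_{1-a/2}\le C\sqrt\Lambda$. Since $F$ is log-concave, $F'\ge1/\Lambda$ on $[t_a,t_{1-a}]\subset[a,\Lambda]$.

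Now let $u\in[2a,1-2a]$, $\varepsilon\le\rho\ll1$ and $\|\Gamma_1-\Gamma\|_*\lesssim\rho$. By (12), $F_1^{-1}(u)-t_u\lesssim\rho$, and

$$
F_1(t)-F_1(t')=F'(t_u)(t-t')+\tilde O(\rho^2)\qquad\text{for }t,t'=t_u+\tilde O(\rho). \tag{13}
$$

Given the data, $S^\circ$ has covariance $\Gamma^\circ=\sum_i\xi_i\xi_i^\top$. The covariance of $S^*$ is $\hat\Gamma=\Gamma^\circ-S_PS_P^\top/m-S_QS_Q^\top/m'$, where $S_P,S_Q$ are the group sums. Bernstein's inequality for the basic forms gives an overwhelming event $\mathcal E$ on which

$$
\|\Gamma^\circ-\Gamma\|_*\lesssim\varepsilon,\qquad\|\hat\Gamma-\Gamma^\circ\|_*\lesssim\varepsilon^2. \tag{14}
$$

Let $\hat F$ and $\hat t_u$ correspond to $\hat\Gamma$. Put $V=\hat F(T)$, and write $\mathbb E^*$ for expectation given the data.

#### *6. Smoothed coverage.*

Put $K=\lceil20\Lambda\rceil$. Call $g:[0,1]\to\mathbb R$ a *step of width $\rho$* at $u_0\in[4a,1-4a]$ if:

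- $g\lesssim1$, and $|g^{(i)}|\le(\Lambda^C/\rho)^i$ on $[a,1-a]$ for $1\le i\le K$;
- for some $w\le a$ with $w\lesssim\rho$, $|g(v)-1\{v\le u_0\}|\le N^{-10}$ whenever $|v-u_0|\ge w$.

**Lemma A.5.** *If $g$ is a step of width $\rho\gg\varepsilon$, then $\mathbb Eg(V)-\int_0^1g\lesssim\varepsilon^2$.*

*Proof.* Choose $\eta\lesssim\varepsilon$ with $\varepsilon\ll\eta\ll\rho$. Let $\psi(t,t')$ be $\Psi(t'/t)$ times a smooth cutoff. The cutoff equals one on $[a/2,N/2]\times[0,N/2]$ and is supported in $[a/4,N]\times[-N,N]$.

With $f_\eta$ as in Step 4, put $\tilde V(x)=\mathbb E^*f_\eta(x,S^\circ)$. On $\mathcal E$, the conditional law of $S^\circ$ is $\tilde O(\varepsilon)$-regular, as a sum of i.i.d. Gaussians. Hence (10)–(12), (14) and Lemma A.3(a) give

$$
\tilde V(x)-\hat F(M(x))\lesssim\eta^2+D_\eta(x)\qquad\text{if }M(x)\in[t_a,t_{1-a}]. \tag{15}
$$

Let $V_0=F(M(x+\eta W))$ and define

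$$
\mathcal G(x)=\mathbb E_W\Bigl[1\{V_0<2a\}+1\{2a\le V_0\le1-2a\}\sum_{i<K}\frac{g^{(i)}(V_0)}{i!}\bigl(\tilde V(x)-V_0\bigr)^i\Bigr].
$$

The integrand is always at most $e^{C\Lambda^2}$ in absolute value. We may therefore discard the complements of $\mathcal E$ and $\{\|W\|_*\le H/2\}$ at negligible cost.

If $V_0\in[2a,1-2a]$, then $\tilde V(x)-V_0\lesssim\eta$, so the Taylor sum is within $e^{-K}$ of $g(\tilde V(x))$. Otherwise the integrand is within $N^{-10}$ of $g(\hat F(M(x)))$. By (15),

$$
\mathcal G(x)-g(\hat F(M(x)))\lesssim
\frac{\eta^2+D_\eta(x)}\rho\,1\{|M(x)-t_{u_0}|\le\Lambda^C\rho\}+N^{-5}.
$$

Apply Lemma A.3(b) to $sS$. For $|s-1|\le1/10$, this gives

$$
\mathbb E\mathcal G(sS)-\mathbb Eg(\hat F(sT))\lesssim\varepsilon^2. \tag{16}
$$

Expanding the powers writes $\mathcal G(x)=\sum_{i<K}\mathbb E_W[\gamma_i(M(x+\eta W))]\,\tilde V(x)^i$. The functions $\gamma_i$ are deterministic, vanish at $+\infty$ and have variation at most $e^{C\Lambda^2}$. Also $\tilde V(x)^i=\mathbb E^*\prod_{l\le i}f_\eta(x,S^{\circ l})$, using independent multiplier draws. Therefore

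$$
\mathbb E\mathcal G(sS)=\mathbb Ef(sS,S^{\circ1},\dots,S^{\circ K})
$$

for an $\eta$-tame $f$. The blocks of each summand are uncorrelated, so Lemma A.2(b) applies.

Choose a reproducing kernel $\omega_1$ that serves both for this polynomial and for (11). Let $\Psi_1$ be the corresponding function in (11). By (16),

$$
\mathbb Eg(V)=\int\mathbb Eg(\hat F(sT))\,\omega_1(s)\,ds+\tilde O(\varepsilon^2).
$$

Put $I=[u_0-w,u_0+w]$. Up to negligible error, $g(v)=-\int_Ig'(u)1\{v\le u\}\,du$. Also $\int_I|g'|\lesssim1$. Thus

$$
\mathbb Eg(V)=-\int_Ig'(u)\,\mathbb E[\Psi_1(T/\hat t_u);\mathcal E]\,du+\tilde O(\varepsilon^2). \tag{17}
$$

On $\mathcal E$, (13) gives $\hat t_u-t_u=-\{\hat F(t_u)-u\}/F'(t_u)+\tilde O(\varepsilon^2)$. Taylor's theorem, (11), (12) and (14) then yield

$$
\Psi_1(T/\hat t_u)=\Psi_1(T/t_u)+\frac{T\,\Psi_1'(T/t_u)}{t_u^2F'(t_u)}
\bigl\{\mathbb E^*\Psi(M(S^\circ)/t_u)-u\bigr\}+\tilde O(\varepsilon^2).
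$$

Take expectations and apply Lemma A.4. By (11) and the independence of $G$ and $G'$, the result is $u+\tilde O(\varepsilon^2)$. Substitution in (17) and integration by parts prove the lemma. ∎

#### *7. The random critical value.*

Let $U$ be the $j_B$th order statistic of $B$ uniform variables, independent of the data. Given the data, $\hat c_\alpha$ has the law of $\hat F^{-1}(U)$. Up to negligible error, the coverage is therefore $\mathbb P(V\le U)$. Note that $\mathbb EU=j_B/(B+1)$.

Put $u_0=1-\alpha$ and $t_0=t_{u_0}$. Fix $\rho\lesssim\varepsilon$ large enough for Lemma A.5.

*The case $B\le\rho^{-2}$.* Take $g(v)=\mathbb P(U\ge v)=\mathbb P\{\operatorname{Bin}(B,v)<j_B\}$. For complex $z$, Cauchy–Schwarz gives

$$
|g(v+z)|\le(|v+z|+|1-v-z|)^B\le\Bigl(1+\frac{|z|^2}{v(1-v)}\Bigr)^{B/2}.
$$

By Cauchy's estimate, $g^{(i)}=O(i!B^{i/2})$ on $[a,1-a]$. Hoeffding's inequality gives the tail condition with $w=C\sqrt{\log N/B}$, and $w\le a$ because $B\ge\log^2N$. So $g$ is a step of width $B^{-1/2}$, and Lemma A.5 proves the theorem.

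*The case $B>\rho^{-2}$.* Now $U-u_0\lesssim\rho$ outside an event of negligible probability. With $\Phi_0$ the standard normal distribution function, define

$$
\mathcal K(y)=\sum_{i=1}^K(-1)^{i-1}\binom Ki\Phi_0(y/\sqrt i).
$$

Its derivative has Fourier transform $1-(1-e^{-\theta^2/2})^K\in[0,Ke^{-\theta^2/2}]$. Hence $|\mathcal K^{(i)}|\le K\,i!$ for $i\ge1$. Also $\mathcal K(y)+\mathcal K(-y)=1$, and $|\mathcal K(y)-1\{y\ge0\}|\le e^{-K}$ for $|y|\ge2K$.

Given $U$, the function $v\mapsto\mathcal K((U-v)/(\rho F'(t_0)))$ is thus a step of width $\rho$. Its integral is $U$, up to negligible error. Lemma A.5 gives

$$
\mathrm{Err}\le\Bigl|\mathbb E\,\mathcal H\Bigl(\frac{U-V}{F'(t_0)}\Bigr)\Bigr|+\tilde O(\varepsilon^2),\qquad
\mathcal H(y)=1\{y\ge0\}-\mathcal K(y/\rho). \tag{18}
$$

Split $S=S'+S''$, where $S''$ contains a fraction $\Lambda^7\rho^2$ of each group, rounded up. Let $\Gamma'$ be the sum of $\xi_i\xi_i^\top$ over the summands of $S'$. Let $t'$ be the $u_0$-quantile of the Gaussian maximum with covariance $\Gamma'$.

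Bernstein's inequality shows that the following event is overwhelming:

- $\|S''\|_*\le\rho_1$, for a deterministic $\rho_1$ with $\rho\le\rho_1\lesssim\rho$;
- $\|\Gamma'-\hat\Gamma\|_*\lesssim\rho^2$;
- $S'_j<a/2$ for every $j$ with $\operatorname{sd}(S_j)<\Lambda^{-2}$.

Let $\mathcal W=\{|M(S')-t_0|\le\Lambda^C\rho\}$. For large $C$, the complement of $\mathcal W$ contributes negligibly to (18), by (12) and the lower bound on $F'$. On $\mathcal W$, we may assume that $j=j(S')$ has $\operatorname{sd}(S_j)\ge\Lambda^{-2}$.

Since $0\le T-M(S')-S''_j\le\Omega_{\rho_1}(S')$, equations (12) and (13) give

$$
\Bigl|\frac{U-V}{F'(t_0)}-\{t'-M(S')-Y\}\Bigr|\le\mathsf r:=\Lambda^C\rho^2+\Omega_{\rho_1}(S'),
\qquad Y=S_j''-\frac{u_0\log(U/u_0)}{F'(t_0)}. \tag{19}
$$

Condition on the summands of $S'$. This fixes $j$, $t'$ and $\mathsf r$. Let $\phi$ be the conditional characteristic function of $Y$. Put $\Theta=N^2$ in parts (a) and (b) of the theorem, and $\Theta=1/b\le\sqrt N$ in part (c). We claim that

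$$
|\phi(\theta)|\le N^{-10}\qquad\text{for }1/(2\rho)\le|\theta|\le\Theta .
$$

For $|\theta|\le1/b_j$, Taylor's theorem gives $|\mathbb Ee^{i\theta\xi_{ij}}|\le\exp(-\theta^2\operatorname{Var}\xi_{ij}/3)$. Since $\operatorname{Var}S''_j\ge\Lambda^3\rho^2$, the claim holds in this range. This covers part (c).

For larger $|\theta|$ in part (b), condition (3) gives $|\phi(\theta)|\le\exp(-\Lambda^7\rho^2/\varepsilon^2)$.

For part (a), recall that $-\log U$ has the law of $\sum_{i=j_B}^BE_i/i$, with independent standard exponentials $E_i$. The sum has at least $\alpha B$ terms. When $\theta^2\ge b^{-2}\ge\Lambda^{C_0}B$,

$$
|\phi(\theta)|\le\Bigl(1+\frac{\theta^2u_0^2}{B^2F'(t_0)^2}\Bigr)^{-\alpha B/2}
\le e^{-\alpha\min(B,\Lambda^2)/4}\le N^{-10}.
$$

This proves the claim.

Esseen's smoothing inequality (Feller, 1971, §XVI.3), applied to $\mathbb P(Y\le x)$ and $\mathbb E\mathcal K((x-Y)/\rho)$, now gives

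$$
\sup_x|\mathbb E\mathcal H(x-Y)|\le\frac1\pi\int_{-\Theta}^{\Theta}\frac{|\phi(\theta)|(1-e^{-\rho^2\theta^2/2})^K}{|\theta|}\,d\theta+\frac{24K}{\pi\rho\Theta}
\lesssim\frac1{\rho\Theta}.
$$

In particular, $\mathbb P(|Y-x|\le\mathsf r)\lesssim(\mathsf r+1/\Theta)/\rho$. Moving $y$ by at most $\mathsf r$ changes $\mathcal H(y)$ by at most $1\{|y|\le\mathsf r\}+K\mathsf r/\rho$. By (19), the expectation in (18) is therefore at most

$$
\Lambda^C\rho^{-1}\,\mathbb E[(\mathsf r+1/\Theta);\mathcal W]+O(N^{-5})\lesssim\rho^2+1/\Theta .
$$

The last step uses (5) and Lemma A.3(b) for $S'$, with $\eta=H\rho_1$. All three parts follow. ∎

Under (3), the last argument does not use the randomness of $U$. Taking $U=u_0$ to be constant shows that

$$
\mathbb P(V\le u)-u\lesssim\varepsilon^2\qquad\text{for all }u\in[4a,1-4a]. \tag{20}
$$

### A.2 Rates: proof of Corollary 1

Since $N_{\rm eff}\le\min(m,m')$, we have $\sqrt{N_{\rm eff}}\,|\xi_{ik}|\le R\operatorname{sd}(S_k)$. Hence $b\le R/\sqrt{N_{\rm eff}}$, and $\varepsilon^2=2R/\sqrt{N_{\rm eff}}$ satisfies (2). So does $\varepsilon^2=\kappa^2/N_{\rm eff}$. Theorem 1(a) gives the bound.

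Under the correlation condition, $\operatorname{Var}(S_j\pm S_k)\ge(1-\varrho)(\operatorname{sd}S_j+\operatorname{sd}S_k)^2/2$ for $j\ne k$. This bounds $\kappa$.

For a fixed problem, $\operatorname{Var}(S_j\pm S_k)$ is a combination of two fixed variances, with weights bounded below. If both variances vanish, so does $\xi_{ij}\pm\xi_{ik}$. There are finitely many pairs, so $\kappa$ is bounded. ∎

### A.3 Dense families: proof of Corollary 2

*1. Two landmarks.* Let $\psi_k=(1-\|\cdot-p_k\|_\infty/r_k)_+$. We claim that every $f=\beta\psi_j+\beta'\psi_k$ satisfies

$$
\|f\|_\infty\le C\|f\|_{L^2}/r_0 .
$$

Rescale so that $r_j=1\le r_k$ and $p_j=0$. Disjoint squares are immediate. If $r_k\ge3$, then $\int\psi_k^2=2r_k^2/3\ge6$, and the smaller square contributes at most $4$ to this integral. Hence $\|\beta'\psi_k\|_2\le\sqrt3\|f\|_2$, and $|\beta|+|\beta'|\le C\|f\|_2$.

The remaining centers and radii form a compact set. Suppose the claim fails along a sequence, normalized by $\max(|\beta|,|\beta'|)=1$. A subsequence converges to the zero function. After renormalizing, it has the form

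$$
f(x)=(1-\|x\|_\infty)_+-s(r-\|x-p\|_\infty)_+,\qquad(s,r,p)\to(1,1,0).
$$

On a fixed disc under each of the four faces of the limiting pyramid, $f$ is eventually the affine function $1-s(r\pm p_c)\mp(1-s)x_c$, with $c\in\{1,2\}$. Its coefficients are $O(\|f\|_2)$. Thus $|s-1|+|r-1|+|p|=O(\|f\|_2)$. This gives $\|f\|_\infty=O(\|f\|_2)$, a contradiction.

*2. Conditions (2) and (3).* Let $A$ be uniform in the frame. The strip $x_2-x_1<L/10$ has area $0.095L^2$ in the frame, and each landmark square covers at most $L^2/200$ of it. So $\mathbb P\{f(A)=0\}\ge1/6$, which implies $\operatorname{Var}f(A)\ge\mathbb Ef(A)^2/6$. Under either law,

$$
\operatorname{Var}\sum_{x\in D}f(x)\ge cq_0(r_0/L)^2\|f\|_\infty^2 .
$$

Hence $\varepsilon^2=Cn^2L^2/(q_0r_0^2N_{\rm eff})$ satisfies (2).

The law of $\psi_k(A)$ has density $16r_k^2(1-t)/L^2$ on $(0,1)$. At frequencies of magnitude at least $1/n$, the characteristic function of $\sum_{x\in D}\psi_k(x)$ therefore has modulus at most $1-cq_0r_0^2/(nL)^2$. This sum lies in $[0,n]$. Taking the product over the smaller group proves (3) when $C$ is large.

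*3. Removing $\ell$.* We may assume $\varepsilon$ is small. Put $\beta_k=w_kr_k/\hat\omega_k$ and rescale so that $\max_k\beta_k=1$. Then $\sigma\ge c\sqrt{q_0}\,r_0/L$.

Choose a subfamily of at most $N^{41}$ landmarks that is $N^{-10}$-dense in the parameters $(\beta_k,p_k/L,r_k/L)$. Include a coordinate of largest variance. Corresponding summands differ by at most $CN^{-9}\sigma$. So the two observed maxima differ by $O(N^{-8}\sigma)$. The bootstrap maxima do too, unless $\sum_i|e_i|>2N$, which has negligible probability.

Let $V_1$ be the version of $V$ for the subfamily. By the density bound in Step 5, on its event $\mathcal E$,

$$
\{V_1\le u-N^{-2}\}\subseteq\{V\le u\}\subseteq\{V_1\le u+N^{-2}\}\qquad(4a\le u\le1-4a).
$$

Apply (20) to the subfamily, for which $\Lambda\le C\log N$. Then average over $U$, which lies within $a/2$ of $1-\alpha$ except with negligible probability. ∎

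### A.4 Sharpness: proof of Proposition 1

Let $Q$ be concentrated on the empty diagram, and take $\hat\omega_k=1/\sqrt2$. Condition on $U=u$, which we may restrict to $[a,1-a]$. Put $z=\Phi_0^{-1}((1+u)/2)$ and $\phi_0=\Phi_0'$.

(a) Use two disjoint squares with $w_kr_k=4$, and $n=3$. Under $P$, each square contains one point with the same response $Y$, uniform on $(0,\sqrt{12})$. Independently, with probability $1/(2m)$, the second square contains another point with response $h\sqrt m$. Then $|\xi_{i1}-\xi_{i2}|\le h$. The other nonzero pair combinations have standard deviation at least $2$ and summands $O(m^{-1/2})$. So $\varepsilon=\sqrt h$ is admissible for large $K$.

Condition on which diagrams have the extra point, and let $k$ be their number. Let $\hat s$ be the sample standard deviation of $Y$, with divisor $m$. Except with negligible probability, $k\le m^{1/4}$ and $|\hat s-1|\le m^{-1/4}$. We have

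$$
S_2=S_1+h(k-\tfrac12),\qquad S_2^*=S_1^*+h\Xi .
$$

Given the data, $\Xi$ is Gaussian with variance $k(1-k/m)$ and has covariance $O(k/\sqrt m)$ with $S_1^*$. Regressing $\Xi$ on $S_1^*$ gives, uniformly on compact sets of $t>0$,

$$
\hat F(t)=2\Phi_0(t/\hat s)-1-\frac h{\hat s}\sqrt{2k/\pi}\,\phi_0(t/\hat s)+O(k/m).
$$

Thus $\hat t_u=\hat sz+\frac h2\sqrt{2k/\pi}+O(k/m)$.

Since $Y$ is bounded, symmetric and has a density, $\mathbb P(S_1/\hat s\le y)=\Phi_0(y)+O(1/m)$ uniformly in $y$ (Hall, 1992, Chapter 2). The conditional coverage is therefore

$$
u+h\phi_0(z)\bigl\{\sqrt{2k/\pi}-|k-\tfrac12|\bigr\}+O\bigl((k+1)^2(hm^{-1/4}+m^{-1})\bigr).
$$

Now $\mathbb E\sqrt k\le\mathbb Ek=1/2$ and $|k-\frac12|\ge\frac12$. The expression in braces has mean below $-1/10$. Averaging over $k$ and $U$ proves (a) for large $K$ and $m$.

(b) Use one landmark with $w_1r_1=1$, and $n=1$. Under $P$, its center is present with probability $1/2$. Take $m$ even, and let $X\sim\operatorname{Bin}(m,1/2)$ be the count. Coverage holds exactly when

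$$
|X-m/2|\le y:=\tfrac12z\sqrt m\,(1+z^2/m)^{-1/2}.
$$

By Stirling's formula and the midpoint rule, this event has probability

$$
2\Phi_0\Bigl(\frac{2\lfloor y\rfloor+1}{\sqrt m}\Bigr)-1+O(1/m)
=u+\frac{2\phi_0(z)}{\sqrt m}\bigl(1-2(y-\lfloor y\rfloor)\bigr)+O(1/m).
$$

Let $z_0=\Phi_0^{-1}(1-\alpha/2)$. If $B/m\to\infty$, then $y-z_0\sqrt m/2\to0$ in probability. The increments of $z_0\sqrt m/2$ tend to zero, so its fractional part tends to $1/4$ along some sequence of even $m$. Along that sequence, $\sqrt m\,\mathrm{Err}\to\phi_0(z_0)>0$. ∎

## B Additional technical results

### B.1 Derivatives of the Gaussian measure of a polyhedron

**Proposition B.1.** *Let $\Pi=\{w\in\mathbb R^d:v_j\cdot w\le t_j,\ j\le p\}$, and mark a set $\mathcal I$ of coordinates. Suppose each $v_j$ is nonnegative on $\mathcal I$, with at most $D\ge1$ nonzero entries there. Put $u(x)=\mathbb P(x+Z\in\Pi)$, with $Z$ standard normal. Let $s=k+r\ge1$ and $\lambda=5sD\log(3pd)$. For any symmetric matrices $A_{\mathbf c,i}$ of operator norm at most one,*

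$$
\sum_{\mathbf c\in\mathcal I^k}\bigl|\partial_{\mathbf c}\Delta_{A_{\mathbf c,1}}\cdots\Delta_{A_{\mathbf c,r}}u(x)\bigr|\le\lambda^{Cs},
$$

*where $C$ is absolute.*

*Proof.* We may assume that $x=0$ and that $\Pi$ has interior. Let $\varphi$ be the density of $Z$. For a face $F$ of codimension $q\le s$, define

$$
u_F(x)=\int_F\varphi(w-x)\,dw,\qquad m_F=u_F(0),
$$

using Hausdorff measure on $F$. If $v$ is tangent to $F$, the divergence theorem gives

$$
\partial_vu_F=-\sum_{F'}(v\cdot\nu_{F'})\,u_{F'}. \tag{21}
$$

The sum is over the facets $F'$ of $F$, with outer unit normals $\nu_{F'}$ within $F$. Call $F$ *heavy* if $m_F\ge e^{-\lambda}$, and *light* otherwise.

*1. A single face.* Let $x_0$ be the point of $\operatorname{aff}F$ nearest the origin. Then $m_F=(2\pi)^{-q/2}e^{-|x_0|^2/2}\gamma_F$, where $\gamma_F$ is the standard Gaussian measure of $F-x_0$ in the tangent space.

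Gaussian hypercontractivity (Nelson, 1973) implies that two $\rho$-correlated standard normal vectors both lie in a set of measure $\gamma$ with probability at most $\gamma^{2/(1+\rho)}$. Let $\varphi_\rho$ be their joint density in $\mathbb R^d$. Apply Mehler's formula, and factor $\varphi_\rho$ into normal and tangential parts:

$$
\sum_i\frac{\rho^i}{i!}\|\nabla^iu_F(0)\|_{\rm HS}^2=\iint_{F\times F}\varphi_\rho
\le(1-\rho^2)^{-q/2}m_F^{2/(1+\rho)} .
$$

Taking $\rho=1/\lambda$ yields

$$
\|\nabla^iu_F(0)\|_{\rm HS}\le4\lambda^i\max(m_F,e^{-\lambda})\qquad(i\le2s). \tag{22}
$$

Let $\bar x_F$ and $C_F$ be the mean and covariance of the density $\varphi/m_F$ on $F$. A standard Gaussian conditioned on a convex set has covariance at most the identity (Brascamp and Lieb, 1976). So the tangential eigenvalues $c_i$ of $C_F$ lie in $(0,1]$. Gaussians maximize entropy at fixed covariance, and hence

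$$
\log(1/\gamma_F)\ge\tfrac12|\bar x_F-x_0|^2+\tfrac12\sum_i(c_i-1-\log c_i).
$$

Since $c-1-\log c\ge(1-c)^2/2$ on $(0,1]$, every heavy face satisfies

$$
|\bar x_F|^2\le2\lambda,\qquad\|I-C_F\|_{\rm HS}\le\sqrt{4\lambda+q}\le\lambda. \tag{23}
$$

Let $J_F$ consist of the $c\in\mathcal I$ for which the coordinate vector $\mathbf e_c$ is not tangent to $F$. The tangent space is cut out by $q$ of the $v_j$, so $|J_F|\le qD$.

For $c\in\mathcal I\setminus J_F$, the vector $-\mathbf e_c$ is a recession direction of $F$. Thus $\mathbf e_c\cdot\nu_{F'}\ge0$, and

$$
y_F=\bar x_F-\sum_{c\in\mathcal I\setminus J_F}\mathbf e_c
$$

lies in the relative interior of $F$. Put $h(F,F')=\operatorname{dist}(y_F,\operatorname{aff}F')$.

A nonnegative variable with a log-concave density has standard deviation at most its mean (Karlin et al., 1961). Apply this to the distance from $\operatorname{aff}F'$, and use $C_F\preceq I$. We obtain

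$$
|C_F\nu_{F'}|+\sum_{c\in\mathcal I\setminus J_F}\mathbf e_c\cdot\nu_{F'}\le h(F,F'). \tag{24}
$$

*2. Chains of faces.* Fix $q\le s$. Consider chains $\Pi=F_0\supset\dots\supset F_q$ of heavy faces, each a facet of its predecessor. We claim that

$$
\sum_{\text{chains}}m_{F_q}\prod_{i<q}h(F_i,F_{i+1})\le e^4q!\,\lambda^q. \tag{25}
$$

To a chain, associate the set of points

$$
w=x+\sum_{i=0}^q\theta_iy_{F_i},\qquad x\in\operatorname{relint}F_q,\quad\theta_i>0,\quad\sum_i\theta_i=1/\lambda .
$$

These sets are disjoint. Indeed, the ray from $y_{F_0}$ through $w/(1+1/\lambda)$ leaves $F_0$ at a point of $\operatorname{relint}F_1$, which identifies $F_1$. The ray from $y_{F_1}$ through that exit point identifies $F_2$, and so on.

The parametrization by $(\theta_0,\dots,\theta_{q-1},x)$ is triangular in the successive facet normals. Its Jacobian is $\prod_ih(F_i,F_{i+1})$, and the simplex of the $\theta_i$ has volume $\lambda^{-q}/q!$.

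Translate all the sets by $\lambda^{-1}\sum_{c\in\mathcal I}\mathbf e_c$. Their points become $x+v$, where

$$
v=\sum_i\theta_i\Bigl(\bar x_{F_i}+\sum_{c\in J_{F_i}}\mathbf e_c\Bigr).
$$

By (23), $|v|\le2/\sqrt\lambda$. Jensen's inequality gives

$$
\int_{F_q}\varphi(x+v)\,dx\ge m_{F_q}\exp(-v\cdot\bar x_{F_q}-|v|^2/2)\ge e^{-4}m_{F_q}.
$$

The disjoint sets have total Gaussian measure at most one. This proves (25).

*3. Applying the derivatives.* Start from $u_\Pi$ and process the $s$ operators in turn, taking the $\partial_c$ first. Each term consists of a face $F$, a constant tensor of retained derivatives, and the unprocessed operators. Stop a term if its face is light. At a heavy face, use the following rules.

If the next operator is $\partial_c$ with $c\in J_F$, retain it. If $c\notin J_F$, pass to the facets of $F$ by (21). If the next operator is $\Delta_A$, note that the rows of $C_F$ are tangent to $F$. Hence (21) gives

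$$
\Delta_Au_F=\Delta_{A(I-C_F)}u_F-\sum_{F'}\partial_{AC_F\nu_{F'}}u_{F'},
$$

and we retain the derivatives on the right.

Track the Hilbert–Schmidt norm of the retained tensor, summed over the indices $c$. By (23) and $|J_F|\le\lambda$, staying on a face multiplies it by at most $\lambda$. By (24), passing to $F'$ multiplies it by at most $h(F,F')$. These bounds are uniform in the matrices $A$, which may therefore depend on $\mathbf c$.

There are at most $2^s$ patterns of staying and passing. By (22) and (25), the terms ending on heavy faces total at most

$$
2^s\lambda^s\cdot4\lambda^{2s}\cdot e^4s!\,\lambda^s\le\lambda^{Cs}.
$$

For the light terms, a crude count suffices. Each operator has at most $d$ choices of index, creates at most $p+1$ terms, and multiplies the tensor norm by at most $\sqrt d$. Including the unprocessed operators, the tensor norms sum to at most $(s+1)(2pd^2)^s\le e^\lambda$. By (22), these terms contribute at most $4\lambda^{2s}$. ∎
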